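# A short proof of asymptotic normality for a continuous treatment effect estimator with an estimated central subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Chan (2018) estimated a continuous treatment effect function by averaging a kernel regression on the treatment and an estimated linear index of the covariates. We give a short, self-contained proof of their pointwise limit theorem, in corrected form. One elementary maximal inequality and Fourier inversion of the kernel replace uniform convergence rates, U-process theory and differentiation in the index matrix. The proof covers their full range of index bandwidths and every $n^{1/2}$-consistent index estimator, with no sample splitting. It assumes bounded covariates, a smoothed index density bounded away from zero, and standard smoothness, kernel and moment conditions. Examples show that the published statement needs a different variance, an upper bound on the treatment bandwidth and, in general, a boundary term in the bias. They also show that it can fail when the index density has tails.

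**Keywords:** Central subspace; Dose-response; Fourier inversion; Maximal inequality; Partial mean

## 1. Introduction

When a continuous treatment is unconfounded given covariates, its average effect can be estimated by regressing the outcome on both and then averaging over the covariates. Huang and Chan [5] first reduced the covariates to a few estimated linear indices. Their main result, Theorem 1 of [5], says that the resulting estimator is asymptotically normal at the rate of a univariate smoother. The difficulty is that one sample is used three times: to estimate the indices, to fit the regression and to form the average.

Earlier work on such averages falls into two groups. For observed regressors, the theory goes back to Newey [10], Linton and Nielsen [8] and, for missing responses, Cheng [2]. For estimated regressors, Mammen et al. [9] and Lee [7] obtained general expansions by empirical process methods, and Forzani et al. [4] treated the regression at a single point by differentiating the kernel. More recently, Choi et al. [3] proved normality for a different, cross-fitted estimator under nonlinear reduction. The argument in [5] combines uniform convergence rates from [13], an expansion in the index matrix supported by [6], two Hájek projections and a U-process theorem from [11].

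Here we take a shorter route. For each candidate index matrix, we center the numerator and denominator of the regression at their exact means. An algebraic identity then gives one linear term and three remainders, and a single maximal inequality bounds all of them. The outside tools are Khintchine's inequality, Fourier inversion with Plancherel's identity, and Lindeberg's theorem. The devices themselves are known. Fourier inversion was used for uniform consistency by Parzen [12] and Bierens [1], and to factorize V-statistics by Zhou [16] and Shen et al. [14]. Our contribution is to combine them so that the estimated index requires no separate analysis.

Theorem 1 of [5] is false as printed, so we prove a corrected version. We also state the regularity conditions that its proof leaves implicit, including bounded covariates and a lower bound on the smoothed index density. Section 2 gives the result, Section 3 shows why the corrections are needed, and Section 4 discusses the scope. The proofs are in the Appendix.

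## 2. The main result

### 2.1. Model and limiting distribution

Let $Y(s)$ be the potential outcome at level $s$ in an interval $\mathcal T$. We observe $n$ independent copies of $(Y,T,\mathbf X)$, where $Y=Y(T)$ and $\mathbf X\in\mathbb R^p$. The target is $\mu(t)=E\{Y(t)\}$ at a fixed interior point $t$ of $\mathcal T$. Let $Z=B_0^\top\mathbf X$, where $B_0$ is a $p\times d$ basis of the joint central subspace and $d\ge1$.

**Assumption 1** (Ignorability). $Y(s)\perp\!\!\!\perp T\mid\mathbf X$ for every $s\in\mathcal T$.

**Assumption 2** (Joint reduction). $T\perp\!\!\!\perp\mathbf X\mid Z$, and $Y(s)\perp\!\!\!\perp\mathbf X\mid Z$ for every $s\in\mathcal T$.

Write $f(s\mid z)$ for the density of $T$ given $Z=z$. Write $m(s,z)$ and $\sigma^2(s,z)$ for the mean and variance of $Y(s)$ given $Z=z$, so that $\mu(t)=E\{m(t,Z)\}$. By the two assumptions, these are also the mean and variance of $Y$ given $T=s$ and $\mathbf X=\mathbf x$, where $z=B_0^\top\mathbf x$.

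Let $K$ be a kernel of order $r$, and let $h$ and $b$ be the bandwidths called $h_1$ and $h_2$ in [5]. Put $K_h(s)=K(s/h)/h$, $\mathcal K(u)=\prod_{j=1}^dK(u_j)$ and $\mathcal K_b(u)=b^{-d}\mathcal K(u/b)$. Given an estimator $\hat B$ with $\hat d$ columns, define

$$
\hat\mu(t)=\frac1n\sum_{i=1}^n\hat m(t,\mathbf X_i;\hat B),\qquad
\hat m(t,\mathbf x;B)=\frac{\sum_iY_iK_h(T_i-t)\mathcal K_b\{B^\top(\mathbf X_i-\mathbf x)\}}{\sum_iK_h(T_i-t)\mathcal K_b\{B^\top(\mathbf X_i-\mathbf x)\}}.
$$

The density of $Z$ is a function $g$ on an open set $\mathcal Z$ and is zero elsewhere. Under Condition A1 below, $m$, $f$ and $g$ extend smoothly to all $z\in\mathbb R^d$, and we use the same letters for the extensions. Smoothing in the treatment alone gives

$$
f_h(z)=\int_{\mathcal T}K_h(s-t)f(s\mid z)\,ds,\qquad q_h(z)=\int_{\mathcal T}K_h(s-t)m(s,z)f(s\mid z)\,ds,
$$

and $m_h=q_h/f_h$ on $\mathcal Z$. With $H_z(v)=q_h(v)-m_h(z)f_h(v)$, the boundary of $\mathcal Z$ contributes the bias

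$$
\beta_n=-E\left\{\frac{\int_{\mathcal Z^c}H_Z(v)g(v)\mathcal K_b(v-Z)\,dv}{\int_{\mathcal Z}f_h(v)g(v)\mathcal K_b(v-Z)\,dv}\right\}.
$$

**Theorem 1.** *Suppose that Assumptions 1–2 and Conditions A1–A7 in the Appendix hold, and that $nh^{2r+3}\to0$. Then*

$$
(nh)^{1/2}\{\hat\mu(t)-\mu(t)-h^r\mathcal B(t)-\beta_n\}\rightsquigarrow\mathcal N\{0,\mathcal V(t)\},
$$

*where, with $\mu_{r,K}=\int u^rK(u)\,du$ and $\sigma_K^2=\int K^2(u)\,du$,*

$$
\mathcal B(t)=\frac{\mu_{r,K}}{r!}E\left[\frac{\partial_t^r\{m(t,Z)f(t\mid Z)\}-m(t,Z)\partial_t^rf(t\mid Z)}{f(t\mid Z)}\right],\qquad
\mathcal V(t)=\sigma_K^2E\left\{\frac{\sigma^2(t,Z)}{f(t\mid Z)}\right\}.
$$

*Without the condition $nh^{2r+3}\to0$, the same limit holds with $E\{m_h(Z)\}$ in place of $\mu(t)+h^r\mathcal B(t)$.*

**Remark 1.** Conditions A1–A4 correspond to the four conditions of [5], and the bandwidth range in A3 is theirs. Condition A4 holds for every $n^{1/2}$-consistent $\hat B$. When $nh^{2r+3}\to0$, it also follows from the rate $o_p\{h^{2r}+b^{2r}+(nhb^d)^{-1}\}$ assumed in [5].

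Conditions A5–A7 are not listed with the original theorem. However, its proof differentiates the kernel, applies a central limit theorem and divides by the estimated density uniformly in $\mathbf x$. Condition A7 plays the role of the density lower bound that [5] imposes, as its Condition B2, when estimating $B_0$.

**Remark 2.** The bias $\mathcal B(t)$ is that of [5], but the variance printed there is

$$
\sigma_K^2E\left[\frac{\operatorname{var}(Y\mid T,\mathbf X)+\{m(T,Z)-m(t,Z)\}^2}{f^2(t\mid Z)}\right].\tag{1}
$$

The linear representation at the end of the original proof actually has variance $\mathcal V(t)$, which is the usual form for partial means [7, 10]. The restriction $nh^{2r+3}\to0$ permits the optimal order $h\asymp n^{-1/(2r+1)}$.

**Remark 3.** The proof in [5] treats the index density as both smooth on all of $\mathbb R^d$ and bounded below on its support. Under the first property, $g$ vanishes off $\mathcal Z$, so $\beta_n=0$ and Theorem 1 has the original centering. No density has both properties, however, and this is why we retain $\beta_n$. Under our conditions, the original centering is correct if and only if $(nh)^{1/2}\beta_n\to0$.

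Two cases where it is correct are easy to check.

- If $\mathcal Z$ is convex, then $\Pr(Z+v\notin\mathcal Z)\le C\|v\|$. Since $|H_z(v)|\le C\|v-z\|$, we get $\beta_n=O(b^2)$. This is negligible when $nhb^4\to0$, and hence always when $r=2$.
- If $K$ has compact support and $m$ and $f$ do not depend on $z$ near the boundary of $\mathcal Z$, then $\beta_n=0$ for large $n$, for any $r$ and $d$.

### 2.2. A maximal inequality

Let $P_n$ be the empirical distribution of independent observations $O_1,\dots,O_n$ with law $P$, and let $\nu_n=P_n-P$. Throughout, $\|\cdot\|$ is the maximum norm.

**Proposition 1.** *Let $\phi_\theta$, $\theta\in[-1,1]^k$, be complex-valued measurable functions with $|\phi_\theta|\le F$ and $|\phi_\theta-\phi_{\theta'}|\le F\|\theta-\theta'\|^{1/8}$. Then, for a constant $C_k$ depending only on $k$,*

$$
E\sup_\theta|\nu_n\phi_\theta|^2\le C_k\,P(F^2)/n.
$$

This is a special case of standard bounds [15, Section 2.14]. We include its brief proof, which is Kolmogorov's chaining argument. The small exponent $1/8$ lets us use kernels that are only Lipschitz.

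The inequality is enough because A3 and A4 give $\|\hat B-B_0\|=o_p(b)$. On that scale the kernel weights form a finite-dimensional Lipschitz family. The one double sum that would ordinarily call for U-process theory becomes, after Fourier inversion, an integral of a product of two single sums.

## 3. Examples

In each example, $p=d=1$, $\hat B=B_0=1$ and $t=1$. We take $Y(s)=m(s,X)+\varepsilon$, where $X$, $T\sim\mathcal U(0,2)$ and $\varepsilon\sim\mathcal N(0,1)$ are independent. The kernels are supported on $[-1,1]$, where they equal

$$
K_2(u)=\tfrac34(1-u^2),\qquad K_4(u)=\tfrac{15}{32}(1-u^2)(3-7u^2).
$$

They have orders 2 and 4. Conditions A1–A7 hold in the first three examples.

**Example 1** (Variance). Let $X\sim\mathcal U(0,1)$, $m(s,x)=x^2$, $K=K_2$, $h=n^{-1/5}$ and $b=n^{-1/4}$. By Theorem 1 the limiting variance is $2\sigma_K^2$, whereas (1) equals $4\sigma_K^2$.

**Example 2** (Treatment bandwidth). In Example 1, take instead $m(s,x)=x^2+|s-1|^3$ and $h=n^{-1/10}$. Then $\mathcal B(1)=0$, but $E\{m_h(Z)\}-\mu(1)=h^3\int|u|^3K_2(u)\,du$. Multiplied by $(nh)^{1/2}$, this diverges.

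**Example 3** (Boundary). In Example 1, take instead $K=K_4$, $h=n^{-1/9}$ and $b=n^{-1/6}$. Substituting $z=1-bw$ near the right endpoint gives

$$
\beta_n=-2b^2\int_0^1\frac{M(w)}{N(w)}\,dw+O(b^3),
$$

where $N(w)=\int_{-1}^wK_4(u)\,du$ and $M(w)=\int_w^1uK_4(u)\,du=\frac5{64}(1-w^2)^2(1-7w^2)$. The function $M$ integrates to zero and changes sign only at $w_0=7^{-1/2}$. The function $N$ rises from $1/2$, passes $N(w_0)<1$, and later falls to $1$. Hence $\int M/N=\int M\{1/N-1/N(w_0)\}>0$, and $(nh)^{1/2}\beta_n\to-\infty$.

**Example 4** (Tails). In Example 1, let $X$ be standard Cauchy and $m(s,x)=\sin x$. The density is smooth on $\mathbb R$, and only A7 fails. Put $L=(nh)^{1/2}b^{1/4}$. A fraction $\{1+o_p(1)\}/(\pi L)$ of the $X_i$ exceed $L$. Each of these has a nonzero denominator with conditional probability $O(h+nhb/L^2)=o(1)$. Thus $\hat\mu(1)$ is undefined with probability tending to one.

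If $0/0$ is read as zero, then adding $1$ to $Y$ lowers $\hat\mu(1)-\mu(1)$ by at least $\{1+o_p(1)\}/(\pi L)$. Since $(nh)^{1/2}/L\to\infty$, the limit theorem fails for at least one of the two models.

## 4. Discussion

The proof shows where the bandwidth conditions enter. The condition $nhb^{2r}\to0$ removes the interior bias from smoothing over the index. The condition $nhb^{2d}\to\infty$ keeps the denominators away from zero and removes the second-order terms, with no logarithmic factor. Only the rate of $\hat B$ is used, so any dimension reduction method satisfying A4 is allowed.

The result is pointwise in $t$ and assumes deterministic bandwidths. It does not cover unbounded covariates, for which Example 4 shows that a tail condition or a modified estimator is needed. We do not revisit Theorem 2 of [5], which concerns one particular construction of $\hat B$.

## Appendix

### A.1. Proof of Proposition 1

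*Proof.* We may assume that $\phi_\theta$ is real. Let $S_\theta=\sum_i\eta_i\phi_\theta(O_i)$, where the $\eta_i$ are independent random signs. Comparison with an independent copy of the sample and Jensen's inequality give

$$
E\sup_\theta|\nu_n\phi_\theta|^2\le4n^{-2}E\sup_\theta S_\theta^2.
$$

Condition on the sample and put $\tau^2=\sum_iF^2(O_i)$. Round the coordinates of $\theta$ down to multiples of $2^{-l}$ to obtain $\theta_l$. By continuity,

$$
S_\theta=S_{\theta_0}+\sum_{l\ge1}(S_{\theta_l}-S_{\theta_{l-1}}).
$$

As $\theta$ varies, the term at level $l\ge0$ ranges over at most $2^{k(l+2)}$ sums $\sum_ic_i\eta_i$, each with $(\sum_ic_i^2)^{1/2}\le2^{-l/8}\tau$. Khintchine's inequality bounds the $L^q$ norm of such a sum by $C_q(\sum_ic_i^2)^{1/2}$. With $q=16k$, the maximum at level $l$ therefore has $L^q$ norm at most $C_q2^{(l+2)/16-l/8}\tau$. These bounds are summable in $l$, so the conditional mean of $\sup_\theta S_\theta^2$ is at most a constant times $\tau^2$. Finally, $E(\tau^2)=nP(F^2)$. $\square$

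### A.2. Proof of Theorem 1

The conditions are as follows.

**A1.** The functions $m$, $f$ and $g$ have extensions to $\mathcal T\times\mathbb R^d$ with bounded continuous partial derivatives of orders $0,\dots,r$. Moreover, $\partial_s^rm$ and $\partial_s^rf$ are Lipschitz in $s$, uniformly in $z$.

**A2.** $\inf_{z\in\mathcal Z}f(t\mid z)>0$.

**A3.** $h\to0$, $b\to0$, $nhb^{2r}\to0$ and $nhb^{2d}\to\infty$.

**A4.** $\Pr(\hat d=d)\to1$ and $\|\hat B-B_0\|=o_p\{(nh)^{-1/2}\}$.

**A5.** $K$ is Lipschitz, $\int K(u)\,du=1$, $\int u^jK(u)\,du=0$ for $1\le j<r$, and $|K(u)|+|K'(u)|\le C(1+|u|)^{-r-3}$ almost everywhere.

**A6.** $Y^2$ is uniformly integrable under the conditional laws given $(T,Z)=(s,z)$, and $\sigma^2(\cdot,z)$ is continuous at $t$ for each $z\in\mathcal Z$.

**A7.** $\mathbf X$ is bounded, and $\liminf_{b\to0}\inf_{z\in\mathcal Z}E\{\mathcal K_b(Z-z)\}>0$.

Condition A5 admits compactly supported Lipschitz kernels and Gaussian-based kernels of order $r$. The lower bound in A7 holds, for instance, if $\mathcal Z$ is a box, $\inf_{\mathcal Z}g>0$ and $K$ is either kernel of Section 3.

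*Proof.* Take $n$ large, and let $C$ and $c$ denote positive constants. The points $\mathbf x,\mathbf x'$ range over a bounded set of probability one whose indices $z=B_0^\top\mathbf x$ and $z'=B_0^\top\mathbf x'$ lie in $\mathcal Z$.

By A4, there is a positive deterministic $\epsilon=o\{(nh)^{-1/2}\}$ such that, with probability tending to one, $\hat d=d$ and $\hat B$ is among the matrices

$$
B=B_0+\epsilon\theta,\qquad\theta\in[-1,1]^{pd}.
$$

All bounds below are uniform in $\theta$, so they apply to $\hat B$. Since $nhb^2\ge nhb^{2d}\to\infty$, we have $\delta=\epsilon/b\to0$.

Say that a family $\phi_\theta$ is *controlled by* $F$ if

$$
|\phi_\theta|\le CF,\qquad|\phi_\theta-\phi_{\theta'}|\le C\delta\|\theta-\theta'\|F.
$$

Products of such families are controlled by the product of their bounds. Proposition 1 applies to $\phi_\theta$ with bound $CF$, and to $\phi_\theta-\phi_0$ with bound $C\delta F$.

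Because $\mathbf X$ is bounded, A5 shows that $k_\theta(\mathbf x',\mathbf x)=\mathcal K_b\{B^\top(\mathbf x'-\mathbf x)\}$ is controlled by the symmetric function

$$
\bar k(\mathbf x',\mathbf x)=b^{-d}\prod_{j=1}^d(1+|z'_j-z_j|/b)^{-r-3}.
$$

Put $\xi_0=K_h(T-t)$ and $\xi_1=Y\xi_0$. Their conditional means given $\mathbf X$ are $f_h(Z)$ and $q_h(Z)$. By A1, A5 and A6,

$$
\begin{gathered}
E(|\xi_j|\mid\mathbf X)\le C,\qquad E(\xi_j^2\mid\mathbf X)\le C/h,\\
E\,\bar k(\mathbf X,\mathbf x)\le C,\qquad E\,\bar k^2(\mathbf X,\mathbf x)\le Cb^{-d},\qquad E\{\|Z-z\|\bar k(\mathbf X,\mathbf x)\}\le Cb.
\end{gathered}\tag{A.1}
$$

**Step 1. The ratio of means.** Taylor's formula in $s$ gives, uniformly in $z$,

$$
f_h=f+h^r\frac{\mu_{r,K}}{r!}\partial_t^rf+O(h^{r+1}),\qquad
q_h=mf+h^r\frac{\mu_{r,K}}{r!}\partial_t^r(mf)+O(h^{r+1}),
$$

where the right sides are evaluated at $s=t$. The kernel tail outside $\mathcal T$ is absorbed in the remainders, since $t$ is interior. By A2, $f_h\ge c$ on $\mathcal Z$, and division yields

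$$
m_h(z)=m(t,z)+O(h),\qquad E\{m_h(Z)\}=\mu(t)+h^r\mathcal B(t)+O(h^{r+1}).\tag{A.2}
$$

Define

$$
D_\theta(\mathbf x)=E\{\xi_0k_\theta(\mathbf X,\mathbf x)\},\qquad R_\theta(\mathbf x)=E\{\xi_1k_\theta(\mathbf X,\mathbf x)\},\qquad\rho_\theta=R_\theta/D_\theta.
$$

By (A.1), $D_\theta$ and $R_\theta$ are controlled by $1$. By A7, $D_0(\mathbf x)=f_h(z)E\{\mathcal K_b(Z-z)\}+O(b)$ is bounded away from zero. As $\delta\to0$, it follows that $D_\theta\ge c$. Hence $1/D_\theta$ and $\rho_\theta$ are also controlled by $1$.

Next,

$$
\rho_\theta(\mathbf x)-m_h(z)=E\{H_z(Z)k_\theta(\mathbf X,\mathbf x)\}/D_\theta(\mathbf x).
$$

The function $H_z$ vanishes at $z$ and has uniformly bounded derivatives up to order $r$. By the last bound in (A.1), the right side is controlled by $b$. In particular, $\rho_0=m_h+O(b)$ and $\rho_\theta-\rho_0=O(b\delta)=O(\epsilon)$.

At $\theta=0$, the numerator is the integral of $H_z(v)g(v)\mathcal K_b(v-z)$ over $\mathcal Z$. The integral over all of $\mathbb R^d$ is $O(b^r)$, by Taylor's formula and the vanishing moments of $K$. Subtracting the integral over $\mathcal Z^c$ produces $\beta_n$, so

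$$
P\rho_\theta=E\{m_h(Z)\}+\beta_n+O(b^r+\epsilon).\tag{A.3}
$$

The error term is $o\{(nh)^{-1/2}\}$.

**Step 2. An exact decomposition.** Let

$$
U_{j,\theta}(\mathbf x)=\nu_n\{\xi_jk_\theta(\cdot,\mathbf x)\},\qquad\ell_\theta=(U_{1,\theta}-\rho_\theta U_{0,\theta})/D_\theta.
$$

Wherever its denominator is nonzero,

$$
\hat m(t,\cdot\,;B)=\frac{R_\theta+U_{1,\theta}}{D_\theta+U_{0,\theta}}=\rho_\theta+\ell_\theta-\frac{\ell_\theta U_{0,\theta}}{D_\theta+U_{0,\theta}}.
$$

Averaging over the observed covariates gives

$$
P_n\hat m(t,\cdot\,;B)-P\rho_\theta=P\ell_\theta+\nu_n\rho_\theta+\nu_n\ell_\theta-P_n\frac{\ell_\theta U_{0,\theta}}{D_\theta+U_{0,\theta}}.\tag{A.4}
$$

Here $P$, $P_n$ and $\nu_n$ act on $\mathbf x$, with the sample inside $U_{j,\theta}$ held fixed.

**Step 3. The three remainders.** Proposition 1 immediately gives $\sup_\theta|\nu_n\rho_\theta|=O_p(n^{-1/2})$.

Since $K$ and $K'$ are square integrable, Plancherel's identity and the Cauchy–Schwarz inequality show that the Fourier transform $\hat K$ satisfies

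$$
\int(1+|w|)^{1/4}|\hat K(w)|\,dw\le\left\{\int(1+|w|)^2|\hat K(w)|^2dw\int(1+|w|)^{-3/2}dw\right\}^{1/2}<\infty.
$$

Hence $\mathcal K(u)=\int\kappa(\omega)\exp(\mathrm i\omega^\top u)\,d\omega$ for a function $\kappa$ with $\int(1+\|\omega\|)^{1/4}|\kappa(\omega)|\,d\omega<\infty$. Put $e_{\theta,\omega}(\mathbf x)=\exp(\mathrm i\omega^\top B^\top\mathbf x/b)$, and let $\zeta_\theta(\mathbf x)$ be any deterministic family controlled by $1$. By Fubini's theorem,

$$
\begin{aligned}
U_{j,\theta}(\mathbf x)&=b^{-d}\int\kappa(\omega)\,\nu_n(\xi_je_{\theta,\omega})\,e_{\theta,-\omega}(\mathbf x)\,d\omega,\\
\nu_n(\zeta_\theta U_{j,\theta})&=b^{-d}\int\kappa(\omega)\,\nu_n(\xi_je_{\theta,\omega})\,\nu_n(\zeta_\theta e_{\theta,-\omega})\,d\omega.
\end{aligned}
$$

We have

$$
|e_{\theta,\omega}-e_{\theta',\omega}|\le\min(2,C\|\omega\|\,\|\theta-\theta'\|)\le C\|\omega\|^{1/8}\|\theta-\theta'\|^{1/8}.
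$$

By Proposition 1, the suprema over $\theta$ of $|\nu_n(\xi_je_{\theta,\omega})|$ and $|\nu_n(\zeta_\theta e_{\theta,-\omega})|$ have $L^2$ norms at most $C(1+\|\omega\|)^{1/8}(nh)^{-1/2}$ and $C(1+\|\omega\|)^{1/8}n^{-1/2}$, respectively. The Cauchy–Schwarz inequality and integration in $\omega$ give

$$
E\sup_{\theta,\mathbf x}|U_{j,\theta}(\mathbf x)|\le\frac C{(nhb^{2d})^{1/2}},\qquad
E\sup_\theta|\nu_n(\zeta_\theta U_{j,\theta})|\le\frac C{nh^{1/2}b^d}.\tag{A.5}
$$

The second bound, with $\zeta_\theta=1/D_\theta$ and $\zeta_\theta=\rho_\theta/D_\theta$, shows that $\sup_\theta|\nu_n\ell_\theta|=o_p\{(nh)^{-1/2}\}$, because $nb^{2d}\to\infty$.

The first bound shows that, with probability tending to one, $D_\theta+U_{0,\theta}\ge c/2$ for all $\theta$ and $\mathbf x$. On that event, (A.4) is valid and its last term is at most $CP_n(U_{0,\theta}^2+U_{1,\theta}^2)$ in absolute value.

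To bound this, separate the first observation from the sum defining $U_{j,\theta}(\mathbf X_1)$. It contributes at most $C(b^{-d}|\xi_j|+1)/n$, with $\xi_j$ evaluated at that observation. To the other observations apply Proposition 1, conditionally on $\mathbf X_1$, with $F=C|\xi_j|\bar k(\cdot,\mathbf X_1)$. By (A.1) and A3,

$$
E\sup_\theta P_nU_{j,\theta}^2\le E\sup_\theta U_{j,\theta}^2(\mathbf X_1)\le\frac C{n^2hb^{2d}}+\frac C{nhb^d}=o\{(nh)^{-1/2}\}.
$$

Thus all three remainders in (A.4) are $o_p\{(nh)^{-1/2}\}$, uniformly in $\theta$.

**Step 4. The linear term.** By Fubini's theorem, $P\ell_\theta=\nu_n\psi_\theta$, where

$$
\psi_\theta(Y,T,\mathbf X)=\xi_0\int\frac{Y-\rho_\theta(\mathbf x)}{D_\theta(\mathbf x)}\,k_\theta(\mathbf X,\mathbf x)\,P(d\mathbf x).
$$

This family has mean zero and is controlled by $|\xi_0|+|\xi_1|$. Proposition 1 therefore gives

$$
\sup_\theta|\nu_n(\psi_\theta-\psi_0)|=O_p\{\delta(nh)^{-1/2}\}=o_p\{(nh)^{-1/2}\}.
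$$

It remains to find the limit of $(nh)^{1/2}P_n\psi_0$. Step 1 gives $\rho_0(\mathbf x)=m(t,Z)+O(b+h+\|Z-z\|)$. Viewing $D_0$ as a function of the index, we obtain from (A.1)

$$
\psi_0=\xi_0\big[\alpha_n(Z)\{Y-m(t,Z)\}+O(b+h)\big],\qquad
\alpha_n(z)=\int_{\mathcal Z}\frac{g(v)}{D_0(v)}\mathcal K_b(z-v)\,dv.
$$

The functions $\alpha_n$ are uniformly bounded. Since $\mathcal Z$ is open, for fixed $z\in\mathcal Z$ and $u\in\mathbb R^d$ we have $D_0(z-bu)\to f(t\mid z)g(z)$, and this limit is at least $c$. Dominated convergence then gives $\alpha_n(z)\to1/f(t\mid z)$. Also, by the substitution $s=t+hu$ and A6,

$$
hE\big[\xi_0^2\{Y-m(t,Z)\}^2\mid Z=z\big]\to\sigma_K^2\sigma^2(t,z)f(t\mid z)
$$

boundedly. Consequently $hE(\psi_0^2)\to\mathcal V(t)$.

Finally, $|\psi_0|\le C|\xi_0|(1+|Y|)\le C(1+|Y|)/h$. For any $\gamma>0$, the event $(h/n)^{1/2}|\psi_0|>\gamma$ thus implies $C(1+|Y|)>\gamma(nh)^{1/2}$. Since $nh\to\infty$ and $hE(\xi_0^2)\le C$, the uniform integrability in A6 gives Lindeberg's condition. Hence

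$$
(nh)^{1/2}P_n\psi_0\rightsquigarrow\mathcal N\{0,\mathcal V(t)\}.
$$

Together with (A.3) and (A.4) at $B=\hat B$, this proves the limit with centering $E\{m_h(Z)\}+\beta_n$. If $nh^{2r+3}\to0$, then (A.2) allows $E\{m_h(Z)\}$ to be replaced by $\mu(t)+h^r\mathcal B(t)$. $\square$
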